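# A Large-Dimensional Analysis of ESPRIT at Proportional Model Order: Limit Law and a Threshold Below the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ESPRIT direction-of-arrival (DoA) estimator for Gaussian snapshots when the numbers $N$ of sensors, $T$ of snapshots and $m$ of retained sample eigenvectors grow together, with $N/T\to c$ and $m/N\to\alpha>0$. We prove that the eigenvalue distribution of the ESPRIT matrix has a deterministic limit for any number of sources, provided that the covariance is well conditioned and has limiting mixed moments with the selection matrices. It follows that, with proportionally many sources, ESPRIT can be inconsistent even if they are uncorrelated, orthogonal and above the phase transition. For finitely many sources in white noise and a unit shift, we show that the spurious eigenvalues fill the disc of radius $\sqrt\alpha$, and we locate the outliers. The signal-to-noise ratio (SNR) at which a source leaves the disc is explicit. It is *strictly below* the spiked-model threshold $\sqrt c$ for every $\alpha\in(0,\min(1,1/c))$. For one source we also prove a central limit theorem. Finally, for finitely many sources, we give a variant of ESPRIT that is consistent at every fixed positive SNR. The main tool is a bound on the small singular values of an arbitrary matrix compressed to a sample eigenspace.

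## I. Introduction

ESPRIT [2] estimates DoAs without a spectral search. It keeps the $m$ leading eigenvectors of the sample covariance matrix (SCM), solves a least squares problem between two shifted subarrays, and reads the DoAs from the eigenvalues of the resulting $m\times m$ matrix.

When $N$ and $T$ are comparable, sample eigenvectors are biased. Moreover, a source separates from the noise in the spectrum of the SCM only if its SNR exceeds $\sqrt c$ [3]. The consequences for MUSIC were worked out in [4], [5]. Wang, Yang, Mai, Ling, Liao and Qiu [1] treated ESPRIT. They showed that it is generally inconsistent, and removed the bias with their G-ESPRIT method.

That analysis has three restrictions: the number $K$ of sources is fixed, $m=K$, and every SNR exceeds $\sqrt c$. The last condition is read in [1] as the cause of the threshold effect of ESPRIT. Two questions remain. What does ESPRIT return when $K$ is comparable to $N$? And is $\sqrt c$ really its threshold?

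Both questions lead to a non-Hermitian matrix whose size is proportional to $N$. The method of [1] controls eigenvalues through cycle products of entries, with an error $\varepsilon^{1/m}$ that is uninformative for large $m$. Some such loss is unavoidable for general matrices. A Jordan block and a cyclic shift have the same limiting $*$-moments but very different spectra. We show that the randomness of a sample eigenspace excludes this instability.

Our contributions are the following.

1. Theorem 1 gives the limit law of the ESPRIT eigenvalues for any number of sources and any subarray distance, under Assumptions 1 and 2. Proposition 1 exhibits $\kappa N$ uncorrelated sources such that, for small $\kappa$, almost all estimates miss the whole sector that contains them.
2. For fixed $K$ and a unit shift, Theorem 3 locates the outliers when $m\sim\alpha N$. Corollary 1 gives the exact separation threshold and shows that it is always below $\sqrt c$. For one source, Theorem 4 gives the asymptotic variance, which a larger order can also reduce.
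3. For fixed $K$, Theorem 5 recovers the signal subspace from one non-Hermitian eigenproblem. This gives consistent DoA estimates for widely and closely spaced sources, without the separation condition needed by G-ESPRIT.
4. Theorem 2 bounds the small singular values of compressions to random subspaces that need not be rotation invariant.

Earlier work enters in several places. The practical benefit of overestimating the order is classical in linear prediction [7]. Other methods, such as the periodogram and Toeplitz rectification, avoid the separation condition for widely spaced or uncorrelated sources [5], [6]. Our threshold concerns ESPRIT itself and is not an information-theoretic limit.

The disc law that we meet is that of truncated Haar unitaries [8], [9]. Non-Hermitian limit laws are known for bi-invariant matrices [10] and for polynomials in Ginibre matrices [11], but a spectral projection of a general SCM belongs to neither class. Our least singular value bound adapts the Schur complement reduction of Shah [12] for Haar subspaces. The principle that bounded Fisher information forces spectral regularity comes from free probability [13]. Theorem 3 is related to the single-ring outliers of [14], and its proof uses reversed characteristic polynomials as in [15].

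*Organization of the paper:* Section II presents the model and the results that we quote. Section III establishes the limit law, Section IV the threshold, and Section V the consistent variant. Section VI evaluates the formulas and Section VII concludes. The remaining proofs are in the appendices.

*Notations:* We write $X^*$ for the adjoint, $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values. For an $N\times N$ matrix, $\langle X\rangle=\operatorname{tr}X/N$. For a $2N\times2N$ matrix, $\langle X\rangle$ is the $2\times2$ matrix of normalized traces of its blocks. The symbol $\lesssim$ hides a constant, and "w.h.p." means with probability tending to one. Random limits and the symbols $o(\cdot)$, $O(\cdot)$ are understood in probability, and in operator norm for matrices.

## II. System Model and Preliminaries

### A. System model

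A uniform linear array records independent snapshots $x(1),\dots,x(T)\sim\mathcal{CN}(0,C)$, where
$$
C=APA^*+\sigma^2I,\qquad A=[a(\theta_1),\dots,a(\theta_K)],\qquad a(\theta)=N^{-1/2}\big(e^{ij\theta}\big)_{j=0}^{N-1}.
$$
The SCM is $\hat C=T^{-1}\sum_tx(t)x(t)^*$. We write $APA^*=\sigma^2ULU^*$, where $U$ has orthonormal columns and $L=\operatorname{diag}(\ell_1\ge\dots\ge\ell_K)$ contains the SNRs.

### B. The ESPRIT estimator of order $m$

Let $J_1,J_2$ each select $n$ consecutive sensors, at distance $\Delta\ge1$. Put $Y=J_1^*J_2$, so that $YY^*=J_1^*J_1$. Let $\hat U$ contain the $m$ leading eigenvectors of $\hat C$, and put $\Pi=\hat U\hat U^*$. The ESPRIT matrix is
$$
\hat\Phi=\hat\Phi_1^{-1}\hat\Phi_2,\qquad \hat\Phi_1=\hat U^*YY^*\hat U,\qquad \hat\Phi_2=\hat U^*Y\hat U. \tag{1}
$$
The DoA estimates are the arguments, divided by $\Delta$, of its $K$ eigenvalues of largest modulus. Using $U$ in place of $\hat U$ gives the population matrix $\Phi$, with eigenvalues $e^{i\Delta\theta_k}$.

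**Assumption 1 (Proportional order).** $N/T\to c\in(0,\infty)$, $n/N\to\tau\in(0,1]$ and $m/N\to\alpha\in(0,\min(\tau,1/c))$. The spectrum of $C$ stays in a compact subset of $(0,\infty)$.

**Assumption 2 (Limiting moments).** The normalized trace of every word in $C,Y,Y^*$ converges.

Under Assumption 1, Assumption 2 always holds along a subsequence. It allows $K$ to be proportional to $N$. Sections IV and V use the following assumption instead.

**Assumption 3 (Finitely many sources).** $K$ and $\sigma^2$ are fixed, each $\ell_k$ has a limit in $(0,\infty)$, also written $\ell_k$, and $\liminf\lambda_{\min}(A^*A)>0$.

This covers correlated sources, fixed distinct DoAs, and spacings of order $1/N$. It does not require $\ell_K>\sqrt c$.

### C. Results from random matrix theory

Let $\mu_{\rm MP}$ be the Marčenko–Pastur law of ratio $c$, with edges $E_\pm=(1\pm\sqrt c)^2$. Define
$$
r_\ell(\lambda)=\frac{c(1+\ell)}{(1+\ell)(c+\ell)-\ell\lambda},\qquad g(\ell)=\frac{(1-c\ell^{-2})^+}{1+c\ell^{-1}},\qquad \bar\lambda(\ell)=(1+\ell)\Big(1+\frac c\ell\Big).
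$$

**Fact 1 ([18], [19]).** If $N/T\to c$ and Assumption 3 holds, the matrix measure $\mathcal I\mapsto U^*1_{\mathcal I}(\hat C/\sigma^2)U$ converges weakly. Its limit is diagonal, with entries $r_{\ell_k}\mu_{\rm MP}+g(\ell_k)\delta_{\bar\lambda(\ell_k)}$.

Define $x_\alpha$ by $\mu_{\rm MP}((x_\alpha,\infty))=\alpha$. Under Assumptions 1 and 3, Fact 1 gives
$$
U^*\Pi U\to\operatorname{diag}\big(\rho_\alpha(\ell_k)\big),\qquad \rho_\alpha(\ell)=1-\int_{[0,x_\alpha]}r_\ell\,d\mu_{\rm MP}. \tag{2}
$$

**Fact 2 ([9], [20]).** A Haar unitary and an independent projection of normalized rank tending to $\alpha\in(0,1)$ converge to a free pair $(u,p)$, both in $*$-moments and in the norms of polynomials. The spectral radius of $pu$ is $\sqrt\alpha$. The Brown measure of $pup$ in the algebra compressed by $p$ has density
$$
\frac{1-\alpha}{\pi\alpha(1-|z|^2)^2}\,1_{\{|z|\le\sqrt\alpha\}}. \tag{3}
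$$

**Fact 3 ([21, Lemma 10 and Corollary 17]).** The ordered eigenangles of an $N\times N$ Haar unitary are uniformly within $O(\log N/N)$ of the points $2\pi j/N$. A function of this matrix that is $O(1)$-Lipschitz for $\|\cdot\|_F$ is within $O(N^{-1/2})$ of its mean.

**Fact 4 ([22]).** A nonzero real or complex polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb P\big(|f|\le t(\mathbb E|f|^2)^{1/2}\big)\lesssim\sqrt t$, with an absolute constant.

## III. The Limit Law of ESPRIT

### A. Large-dimensional behavior for any number of sources

Take a tracial von Neumann algebra $(\mathcal A,\varphi)$ containing elements $\mathsf c,y$ with the limiting moments of $C,Y$. Let $w$ be free from them and have law $\mu_{\rm MP}$. The law of $\mathsf c^{1/2}w\mathsf c^{1/2}$ has no atom in $(0,\infty)$ [24]. Let $p$ be the spectral projection of this element on an upper half-line of mass $\alpha$. Let $\nu_z$ be the law of $|p(y-zyy^*)p|$ in $(p\mathcal Ap,\varphi/\alpha)$.

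**Theorem 1 (Limit law).** Under Assumptions 1 and 2, the measure $m^{-1}\sum_j\delta_{\lambda_j(\hat\Phi)}$ converges weakly in probability to the probability measure
$$
\mu=\frac1{2\pi}\nabla_z^2\int\log s\;\nu_z(ds),
$$
where the Laplacian is distributional. If $\tau=1$, then $y$ is unitary and $\mu$ is the Brown measure of $pyp$.

**Remark 1 (Special case: few sources).** If $K=o(N)$, $\Delta=1$ and $n=N-1$, then $\mathsf c$ is scalar and $y$ is a Haar unitary free from $p$. Hence $\mu$ has the density (3).

In general we have no closed form for $\mu$. The theorem nevertheless has concrete consequences when the sources are numerous.

**Proposition 1 (Inconsistency with many uncorrelated sources).** Let $N/T\to c$, $\Delta=1$, $n=N-1$ and $m=K$, with $K/N\to\kappa$. Take $\theta_k=2\pi k/N$ and $P=\ell\sigma^2I$, with $\ell>\sqrt c$ fixed. Let $\mu_\kappa$ be the limit law. If $\omega_\kappa=o(\sqrt\kappa)$, then
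$$
\mu_\kappa\{z:|\arg z|\le\omega_\kappa\}\to0\qquad\text{as }\kappa\to0 .
$$

The proof is in Appendix B-A. The sources occupy a sector of width $2\pi\kappa$, whereas the estimates spread over a width of order $\sqrt\kappa$. This happens although the order is correct and the steering vectors are exactly orthogonal.

### B. A bound on the small singular values of compressions

**Theorem 2 (Compression to a random subspace).** Let $V$ be a random $N\times N$ unitary with density $e^h$ with respect to Haar measure, where $h$ is $C^1$ and
$$
|h(V)-h(V')|\le\beta N^{3/2}\|V-V'\|_F .
$$
Let $V_1$ consist of its first $m\ge\varepsilon N$ columns. Let $M$ be deterministic, with $\|M\|\le1$ and at least $m+\varepsilon N$ singular values in $[\varepsilon,1]$. Then $B=V_1^*MV_1$ satisfies
$$
\mathbb E\,\#\{j:s_j(B)\le\eta\}\lesssim N\eta^{1/3}\qquad(N^{-2/3}\le\eta\le1), \tag{4}
$$
$$
\mathbb P\big(s_m(B)\le N^{-10}\big)\lesssim N^{-1/2}. \tag{5}
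$$
The constants depend only on $\beta$ and $\varepsilon$.

*Proof.* In this proof $\alpha=m/N$. For skew-Hermitian $X$, let $\partial_X$ be the derivative along $V\mapsto e^{tX}V$. Extend it complex-linearly in $X$, so that $\partial_XV=XV$ and $\partial_XV^*=-V^*X$. For a matrix function $F(V)$ put $\operatorname{div}F=\sum_{j,k}\partial_{e_je_k^*}F_{jk}$. Integration by parts for Haar measure gives
$$
N^{-2}|\mathbb E\operatorname{div}F|\le\beta N^{-1/2}\,\mathbb E\|F\|_F. \tag{6}
$$
A term $Z_1XZ_2$ in $\partial_XF$ contributes $\operatorname{tr}Z_1\operatorname{tr}Z_2$ to the divergence. If $R=V_1(V_1^*ZV_1)^{-1}V_1^*$ with $Z$ deterministic, then
$$
\partial_XR=(I-RZ)XR-RX(I-ZR),\qquad\langle RZ\rangle=\langle ZR\rangle=\alpha. \tag{7}
$$
These identities also hold for $2\times2$ block matrices, with $I_2\otimes V_1$, $I_2\otimes X$ and $\alpha I_2$ in place of $V_1$, $X$ and $\alpha$.

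*Step 1: transversality.* Let $Q$ be a deterministic projection with $\langle Q\rangle\ge\alpha+\varepsilon$. We claim that
$$
\mathbb E\,N^{-1}\operatorname{tr}(V_1^*QV_1)^{-1}\lesssim1. \tag{8}
$$
Take $Z=Q+t$ with $t>0$, and $F=QR-RQ$. The eigenvalues of $V_1^*QV_1$ lie in $[0,1]$, so $(1+t)\langle QR\rangle\le\alpha$. By (7),
$$
N^{-2}\operatorname{div}F=2\big(\langle Q\rangle-(1+t)\langle QR\rangle\big)\langle R\rangle-2(1-\alpha)\langle QR\rangle\ge2\varepsilon\langle R\rangle-2 .
$$
Since $RQR\preceq RZR=R$, we have $\|F\|_F^2\le4N\langle R\rangle$. Thus (6) gives $\varepsilon\,\mathbb E\langle R\rangle-1\le\beta(\mathbb E\langle R\rangle)^{1/2}$. Letting $t\downarrow0$ proves (8).

*Step 2: proof of (4).* Use the block form of (7) with
$$
H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad Z=H-i\eta .
$$
Then
$$
G:=\langle R\rangle=\begin{pmatrix}ia&\bar b\\b&ia\end{pmatrix},\qquad \delta:=\eta a=\frac1N\sum_j\frac{\eta^2}{s_j(B)^2+\eta^2}\le1 .
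$$
We have $G^*G=(a^2+|b|^2)I_2$, $a\ge\varepsilon\eta/2$ and $\|R\|_F^2=2Na/\eta$.

Write $1_{\{|H|\ge\varepsilon\}}=Q_1\oplus Q_2$. Both projections satisfy the hypothesis of Step 1. Put
$$
Z^+=(Q_1\oplus Q_2)Z^{-1},\qquad\gamma=\delta G^{-1},
$$
so that $\|Z^+\|\le1/\varepsilon$ and $\|\gamma\|\le\eta$. Let $F$ be the sum of the two diagonal blocks of $RZ^+(\gamma\otimes I)$. Then $\|F\|_F\lesssim\sqrt N$. Since $\gamma G=\delta I_2$, (7) gives
$$
N^{-2}\operatorname{div}F=(1-\alpha)\langle F\rangle-\delta\operatorname{tr}\langle Z^+\rangle+\delta\operatorname{tr}\langle(Q_1\oplus Q_2)R\rangle+\mathcal E, \tag{9}
$$
where $\mathcal E$ collects the derivatives of $\gamma$.

By (7), $\|\partial_XG\|\lesssim\eta^{-2}N^{-1/2}\|X\|_F$. The map $G\mapsto\eta aG^{-1}$ has bounded derivative on $a\ge\varepsilon\eta/2$. Cauchy–Schwarz therefore gives
$$
|\mathcal E|\lesssim N^{-2}\|RZ^+\|_F\,\eta^{-2}N^{-1/2}\lesssim N^{-2}\eta^{-3}\le1 .
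$$
The first two terms on the right of (9) are also bounded. By (6), the third has bounded expectation.

The quantity $-i\operatorname{tr}\langle(Q_1\oplus Q_2)R\rangle$ is a sum of two nonnegative terms. One of them is $(N\eta)^{-1}\operatorname{tr}(D\Gamma)$, where $D=\eta^2(B^*B+\eta^2)^{-1}$ and $\Gamma=V_1^*Q_2V_1$. Put $q=N^{-1}\operatorname{tr}\Gamma^{-1}$. Cauchy–Schwarz and $D\preceq I$ give $\delta^2\le qN^{-1}\operatorname{tr}(D\Gamma)$. Hence $\mathbb E[\delta^3/q]\lesssim\eta$. By Hölder's inequality and (8),
$$
\mathbb E\delta\le\big(\mathbb E[\delta^3/q]\big)^{1/3}\big(\mathbb Eq^{1/2}\big)^{2/3}\lesssim\eta^{1/3}.
$$
The count in (4) is at most $2N\delta$, so (4) follows.

*Step 3: proof of (5).* Replace $V$ by $\tilde V=V(O\oplus I)$, where $O$ is an independent $m\times m$ Haar unitary. The log-density of $\tilde V$ obeys the same Lipschitz bound, and $B$ becomes $\tilde B=O^*BO$. Let $V_0$ consist of the first $m-1$ columns of $\tilde V$, and let $u$ be the $m$th. Then
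$$
\frac1{(\tilde B^{-1})_{mm}}=u^*M'u,\qquad M'=M-MV_0(V_0^*MV_0)^{-1}V_0^*M .
$$
The matrix $M'$ annihilates $V_0$ on both sides. Since $M-M'$ has rank below $m$, we have $\|M'\|\ge s_m(M)\ge\varepsilon$. A nonzero complex matrix has an almost everywhere nonzero quadratic form. The same formula therefore shows, by induction on the number of columns, that all these inverses exist almost surely.

Let $\zeta$ be an independent standard complex Gaussian vector on the last $N-m+1$ coordinates, and let $t=N^{-3}$. Choose a unitary $\Omega$ on these coordinates that sends $e_m$ to $(e_m+t\zeta)/\|e_m+t\zeta\|$, with $\|\Omega-I\|_F\lesssim t\|\zeta\|$. On $\{\|\zeta\|\le2\sqrt N\}$, the densities of $\tilde V\Omega$ and $\tilde V$ have ratio $1+O(1/N)$. Their laws are thus within $O(1/N)$ in total variation.

For $\tilde V\Omega$, the quantity $u^*M'u$ becomes
$$
\frac{(u+t\tilde V\zeta)^*M'(u+t\tilde V\zeta)}{\|e_m+t\zeta\|^2}.
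$$
Given $\tilde V$, the numerator has variance at least $t^4\|M'\|_F^2\ge t^4\varepsilon^2$. By Fact 4, $|(\tilde B^{-1})_{mm}|\lesssim N^7$ outside an event of probability $O(N^{-1/2})$.

On the other hand, $(\tilde B^{-1})_{mm}$ is the quadratic form of $B^{-1}$ at an independent normalized Gaussian vector. By Fact 4 again, its modulus is at least $\|B^{-1}\|_F/(2N^2)$ outside an event of probability $O(N^{-1/2})$. Off both events, $\|B^{-1}\|\lesssim N^9$. ∎

### C. Proof of Theorem 1

Write $\hat C=V\Lambda V^*$, choosing the eigenvector phases and the basis of the kernel uniformly. Given $\Lambda$, the density of $V$ is proportional to $\exp(-T\operatorname{tr}C^{-1}V\Lambda V^*)$. Since $\|\Lambda\|$ is bounded w.h.p., Theorem 2 applies conditionally with bounded $\beta$.

For $|z|\ne1$, the matrix $M_z=J_1^*(J_2-zJ_1)$ has $n$ singular values that are at least $|1-|z||$. Thus Theorem 2 applies to $M_z/(1+|z|)$, and also to $YY^*$. For either compression, integrating (4) against $d\eta/\eta$ gives
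$$
\mathbb E\Big[1_{\{s_m>N^{-10}\}}\frac1N\sum_j\log^+\frac{\eta_0}{s_j}\,\Big|\,\Lambda\Big]\lesssim\eta_0^{1/3}+N^{-2/9}\log N. \tag{10}
$$

A white Wishart matrix is asymptotically free from bounded deterministic matrices [23]. Since the limit law of $\hat C$ has no positive atom, $\Pi$ can be approximated by polynomials in $\hat C$ in normalized Frobenius norm. Hence $(\Pi,Y)$ converges to $(p,y)$ in $*$-moments, and the singular value distribution of $\hat U^*M_z\hat U$ converges to $\nu_z$.

By (5) and (10), the logarithm can be integrated in this limit. Consequently
$$
\frac1m\log|\det(\hat\Phi-z)|=\frac1m\log|\det\hat U^*M_z\hat U|-\frac1m\log\det\hat\Phi_1\to\int\log s\,\nu_z(ds)+b_0, \tag{11}
$$
where $b_0$ is finite and independent of $z$.

Since $\|\hat\Phi_2\|\le1$ and $\hat\Phi_1\preceq I$, Weyl's inequality gives
$$
\frac1m\sum_j\log^+|\lambda_j(\hat\Phi)|\le-\frac1m\log\det\hat\Phi_1=O(1).
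$$
So the eigenvalue distributions are tight, and the left side of (11) is $O(1)$ in $L^2$ of every compact set. Dominated convergence in probability [25, Lemma 3.1] lets us integrate (11) against $\nabla^2f$ for $f\in C_c^\infty(\mathbb C)$. This proves the theorem. ∎

## IV. ESPRIT Below the Phase Transition

In this section $\Delta=1$ and $n=N-1$, the choice that is free of aliasing. The number of sources is fixed while the order is proportional to $N$.

### A. Outliers and the exact threshold

**Theorem 3 (Outliers).** Let Assumptions 1 and 3 hold, with $\Delta=1$ and $n=N-1$. Put
$$
\bar\Phi=\operatorname{diag}\big(\rho_\alpha(\ell_1),\dots,\rho_\alpha(\ell_K)\big)\,\Phi .
$$
Let $r>\sqrt\alpha$ stay at positive distance from the moduli of the eigenvalues of $\bar\Phi$. Then w.h.p. $\hat\Phi$ and $\bar\Phi$ have the same number of eigenvalues in $\{|z|>r\}$. These can be paired so that their differences tend to zero.

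As $\alpha\downarrow0$ we have $\rho_\alpha\to g$, which is the attenuation found in [1]. A larger order retains more of each source but also enlarges the disc of spurious eigenvalues. The next result shows that, for the threshold, the first effect always wins.

**Corollary 1 (Exact threshold).** For every $\alpha\in(0,\min(1,1/c))$, the function $\rho_\alpha$ is strictly increasing. The equation $\rho_\alpha(\ell)=\sqrt\alpha$ has a unique solution $\ell_\alpha^\star$, and
$$
0<\ell_\alpha^\star<\sqrt c .
$$
In the setting of Theorem 3:

1. if $\ell_K>\ell_\alpha^\star$, exactly $K$ eigenvalues of $\hat\Phi$ stay at positive distance from the disc $\{|z|\le\sqrt\alpha\}$;
2. if $\ell_1\le\ell_\alpha^\star$, the spectral radius of $\hat\Phi$ tends to $\sqrt\alpha$.

If $c<1$, then
$$
\lim_{\alpha\uparrow1}\frac{\ell_\alpha^\star}{\sqrt c}=\sqrt{1+(1-\sqrt c)^2}-(1-\sqrt c). \tag{12}
$$

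The proof is in Appendix B-B. For SNRs in $(\ell_\alpha^\star,\sqrt c\,]$, the SCM has no outlier, and none of its $K$ leading eigenvectors is correlated with the sources. Yet the ESPRIT matrix, which uses only the range of $\hat U$, separates them from the noise.

**Remark 2 (Special case: widely spaced DoAs).** For fixed distinct DoAs and fixed $P\succ0$, we have $A^*A\to I$. Thus $\bar\Phi$ is asymptotically unitarily equivalent to $\rho_\alpha(P/\sigma^2)\operatorname{diag}(e^{i\theta_k})$. If $P$ is diagonal, every source with SNR above $\ell_\alpha^\star$ is therefore estimated consistently.

For general $P$, the matrix $I-\rho_\alpha(P/\sigma^2)$ is Hermitian with norm at most $1-\alpha$. To first order it changes only the moduli of the eigenvalues. For $c<1$, the asymptotic angular bias of the outliers is thus $O((1-\alpha)^2)$. The inconsistency found in [1] for correlated sources can then be made arbitrarily small by raising the order.

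### B. Fluctuations

**Theorem 4 (Central limit theorem).** In the setting of Theorem 3, let $K=1$, $\ell>\ell_\alpha^\star$ and $\rho=\rho_\alpha(\ell)$. Then, with the difference taken modulo $2\pi$,
$$
\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,v_\alpha),\qquad v_\alpha=\frac{(1-\rho)^2}{2(\rho^2-\alpha)} .
$$
For the true order $m=1$ and $\ell>\sqrt c$, the same holds with $v_0=(1-g)^2/(2g^2)$, where $g=g(\ell)$.

**Corollary 2 (The true order does not minimize the variance).** Let $\ell>\sqrt c$. Then $v_\alpha<v_0$ for all small $\alpha>0$. If $g(\ell)\ge1/2$, this holds for every $\alpha\in(0,\min(1,1/c))$. If $c<1$, then $v_\alpha\to0$ as $\alpha\uparrow1$.

Both proofs are in Appendix B-C. At every fixed $\alpha$ the rate is $N^{-1/2}$, so unit-shift ESPRIT does not reach the Cramér–Rao rate $N^{-3/2}$.

### C. Proof of Theorem 3

Let $S$ be the cyclic shift, $(Sx)_j=x_{j+1}$, and let $e=e_N$. Then $Y=(I-ee^*)S$. By the Sherman–Morrison formula, the nonzero eigenvalues of $\hat\Phi$ are those of
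$$
D=\hat U\hat\Phi_1^{-1}\hat U^*Y=\Big(\Pi-\frac{\Pi ee^*(I-\Pi)}{1-e^*\Pi e}\Big)S .
$$
Split $\mathbb C^N$ into $\operatorname{ran}U$ and its orthogonal complement. By Lemma 1 of Appendix A, we may suppose that
$$
S=\Psi\oplus W+o(1),\qquad e=v+o(1),\qquad\Psi=\Phi+o(1). \tag{13}
$$
Here $W$ is Haar, $v$ is a uniform unit vector of $(\operatorname{ran}U)^\perp$, and $W,v,\Pi$ are independent. In particular, $e^*\Pi e\to\alpha$ and $U^*\Pi v\to0$.

Let $\Pi'$ project onto $\operatorname{ran}\Pi\cap(\operatorname{ran}U)^\perp$, and put $D_0=\Pi'S$. Then $D-D_0$ has rank at most $K+1$ and bounded norm. Fix $r_0\in(\sqrt\alpha,r)$. By (13) and Fact 2, some fixed $k$ satisfies $\|D_0^k\|\le r_0^k$ w.h.p. Hence, w.h.p.,
$$
\|D_0^j\|\lesssim r_0^j\quad\text{for all }j\ge0. \tag{14}
$$
It follows that
$$
d(z)=\frac{\det(I-D/z)}{\det(I-D_0/z)}=\det\big(I-(z-D_0)^{-1}(D-D_0)\big)
$$
is analytic on $\{|z|>r_0\}\cup\{\infty\}$ and locally bounded there, uniformly in $N$. Its zeros are the eigenvalues of $D$ in this region. Near infinity,
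$$
\log d(z)=-\sum_{k\ge1}\frac{\operatorname{tr}D^k-\operatorname{tr}D_0^k}{kz^k}.
$$

Each numerator is a sum of traces of words containing a factor of bounded rank. The errors in (13) therefore change it by $o(1)$. Given $\Pi$ and $v$, what remains is an $O(1)$-Lipschitz polynomial in the entries of $W$, with no conjugated entries. Since $e^{it}W$ has the law of $W$, its mean is its value at $W=0$. By Fact 3 and (2),
$$
\operatorname{tr}D^k-\operatorname{tr}D_0^k=\operatorname{tr}(U^*\Pi U\Psi)^k+o(1)=\operatorname{tr}\bar\Phi^k+o(1).
$$
Thus every Taylor coefficient at infinity of $d(z)-\det(I-\bar\Phi/z)$ tends to zero. Local boundedness makes the convergence uniform on $\{|z|\ge r\}$. Rouché's theorem completes the proof. ∎

## V. Consistent DoA Estimation Without Subspace Separation

The last proof shows that ESPRIT essentially computes the outliers of $\Pi S$, and Remark 2 shows that its bias is small when $\Pi$ is close to the identity. This suggests replacing $\Pi$ by a small perturbation of the identity. We call the result shifted ESPRIT.

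**Algorithm 1 (S-ESPRIT).**

1. Put $\varepsilon=N^{-1/3}$ and $\hat\sigma^2=\langle\hat C\rangle$, and form $B=\big((1-\varepsilon)I+\varepsilon\hat C/\hat\sigma^2\big)S$.
2. Compute an orthonormal basis $\tilde U$ of the invariant subspace of $B$ belonging to its $K$ eigenvalues of largest modulus.
3. Form (1) with $\tilde U$ in place of $\hat U$. From its eigenvalues $\tilde\lambda_k$, return $\tilde\theta_k=\arg(\tilde\lambda_k)/\Delta$.

**Theorem 5 (Consistency at every fixed SNR).** Let $N/T\to c\in(0,\infty)$, let Assumption 3 hold, and fix $d\in(0,\ell_K)$. Then w.h.p. $B$ has exactly $K$ eigenvalues of modulus greater than $1+d\varepsilon$, and
$$
\|\tilde U\tilde U^*-UU^*\|\to0 .
$$
For any selection matrices such that $U^*J_1^*J_1U$ has a bounded inverse, $\tilde\lambda_k-e^{i\Delta\theta_k}\to0$ after relabeling. If moreover $\Delta$ is of order $N$ and $\limsup|\Delta\theta_k|<\pi$, then $N(\tilde\theta_k-\theta_k)\to0$.

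The proof is in Appendix B-D. It shows that the shift confines each eigenvector to a narrow band of spatial frequencies, on which the SCM is accurate. This is related to beamspace processing [16], although no sector has to be chosen. It is also related to the benefits of asymmetry observed in [17].

## VI. Numerical Illustration

The values below are evaluations of our formulas, not simulations. Take $c=1$ and retain the eigenvalues of $\hat C$ above $2\sigma^2$. Then
$$
\alpha=\frac12-\frac1\pi,\qquad\rho_\alpha(\ell)=\frac12+\frac{(\ell-1)\arctan\ell}{\pi\ell}.
$$
The disc has radius $0.426$, and the threshold falls from $1$ to $\ell_\alpha^\star\approx0.73$.

| SNR $\ell$ | 0.8 | 1 | 2 | 4 |
|---|---|---|---|---|
| Outlier modulus $\rho_\alpha(\ell)$ | 0.446 | 0.500 | 0.676 | 0.817 |
| Variance $v_\alpha$ | 8.8 | 1.83 | 0.190 | 0.035 |
| Variance $v_0$ at the true order | not separated | not separated | 0.500 | 0.056 |

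For small $c$, the ratio (12) approaches $\sqrt2-1$, a gain of $3.8$ dB.

## VII. Conclusion

We obtained the limit law of ESPRIT at proportional order, including the case of proportionally many sources. For finitely many sources and a unit shift, we found its exact separation threshold. The value $\sqrt c$ is the threshold at the true order only. Every proportional order lowers it, and S-ESPRIT removes it.

Our outlier theorem does not cover distances $\Delta$ of order $N$, and our central limit theorem concerns one source. These extensions, non-Gaussian snapshots and the fluctuations of S-ESPRIT are not treated here.

## Appendix A. Technical Lemma

**Lemma 1 (Decomposition of the shift).** Under Assumption 3, $U^*e=O(N^{-1/2})$, and there are deterministic unitaries $\Psi,S_0$ with
$$
S=\Psi\oplus S_0+O(N^{-1/2}),\qquad\Psi=\Phi+O(N^{-1/2}), \tag{15}
$$
where $\Phi$ is the population matrix for $\Delta=1$. Moreover, conjugation by a random unitary $I_K\oplus O$ produces (13), with the stated independence, and preserves the law of $\Pi$.

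*Proof.* We have $Sa(\theta)=e^{i\theta}a(\theta)+O(N^{-1/2})$ and $|e^*a(\theta)|=N^{-1/2}$. Since $A$ is well conditioned, $SU=U\Phi+O(N^{-1/2})$ and $U^*e=O(N^{-1/2})$. The two off-diagonal blocks of a unitary have equal Frobenius norms. Taking the polar parts of the diagonal blocks of $S$ gives (15).

Let $e_0$ be the normalized component of $e$ in $(\operatorname{ran}U)^\perp$. For $0<j<N$ we have $\operatorname{tr}S^j=e^*S^je=0$. So the eigenvalue distribution of $S_0$ and its spectral measure at $e_0$ both tend to the uniform law on the circle. The same holds for a pair $(W,v)$ as in (13), drawn independently of the data.

Order the eigenvalues of $S_0$ and of $W$ by argument. Cut both lists into $J$ consecutive groups of nearly equal size, using the same sizes for both. On corresponding groups, the two matrices are within $2\pi/J+o(1)$ of the same scalar, and both vectors have squared norm $1/J+o(1)$. Choose $O$ to map each eigenspace group of $W$ onto that of $S_0$, aligning the components of $v$ and $e_0$. Letting $J\to\infty$ slowly gives $O^*S_0O=W+o(1)$ and $O^*e_0=v+o(1)$.

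Finally, $O$ depends only on $(W,v)$, and the law of $\Pi$ is invariant under every fixed $I_K\oplus O$. The conjugated projection thus has the law of $\Pi$ and is independent of $(W,v)$. ∎

## Appendix B. Mathematical Proofs

### A. Proof of Proposition 1

Take $\sigma=1$, $U=A$ and $g=g(\ell)$. The shift splits exactly as $S=S_1\oplus S_2$, with $\|S_1-I\|\lesssim\kappa$, and commutes with $C$. Assumption 2 therefore holds. By Theorem 1, $\mu_\kappa$ is the Brown measure of the limit $x$ of $\hat U^*S\hat U$.

*Step 1: the overlap.* Split the data matrix into its signal rows $X_1$ and noise rows $X_2$. The Schur complement formula gives
$$
U^*(\hat C-z)^{-1}U=-z^{-1}\Big(I+T^{-1}X_1\big(T^{-1}X_2^*X_2-z\big)^{-1}X_1^*\Big)^{-1}.
$$
Take $z$ on a small fixed circle around $\bar\lambda(\ell)$. The matrix $X_1$ is Gaussian and independent of $X_2$. By concentration of quadratic forms and a net [28], the matrix in the outer parentheses is w.h.p. within $O(\sqrt\kappa)$ of its scalar limit for $K=1$, uniformly on the circle.

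By Fact 1, the spectral projection of $\hat C$ for the inside of the circle thus has compression $gI+O(\sqrt\kappa)$ to $\operatorname{ran}U$. For small $\kappa$ its rank is at least $K$. By interlacing, at most $K$ eigenvalues exceed $E_++o(1)$. So this projection is $\Pi$, and $H:=U^*\Pi U=gI+O(\sqrt\kappa)$.

*Step 2: rescaling.* Use the basis $\Pi UH^{-1/2}$ of $\operatorname{ran}\Pi$. Its noise component is $F(I-H)^{1/2}$, where $F$ is a Haar $K$-frame independent of $H$. Hence
$$
x=h^{1/2}s_1h^{1/2}+(1-h)^{1/2}\,t\,(1-h)^{1/2},
$$
where $(h,s_1,t)$ is the limit of $(H,S_1,F^*S_2F)$, and $t$ is free from $(h,s_1)$.

Let $s_2$ be the limit of $S_2$, which is uniform on an arc of length $2\pi(1-\kappa)$. Put $\kappa'=\kappa/(1-\kappa)$. The free $*$-cumulants of $t$ of order $j$ are $\kappa'^{\,j-1}$ times those of $s_2$ [26, Lecture 14]. Also $\varphi(s_2)$ and $\varphi(s_2^2)$ are $O(\kappa)$. Thus $\tilde t=t/\sqrt{\kappa'}$ is uniformly bounded and tends to a circular element $\xi$ as $\kappa\to0$.

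Along subsequences, $\tilde x=(x-g)/\sqrt{\kappa'}$ therefore tends in $*$-moments to $x_0+(1-g)\xi$. Here $x_0$ is bounded, self-adjoint and free from $\xi$.

*Step 3: convergence of the Brown measures.* Write $\tilde x-z=(1-h)^{1/2}(d+\tilde t)(1-h)^{1/2}$, with $d$ free from $\tilde t$. Let $\mathcal H(\cdot)$ denote the $2\times2$ Hermitization used in the proof of Theorem 2. Put
$$
G=(\mathrm{id}\otimes\varphi)\big(i\eta-\mathcal H(d+\tilde t)\big)^{-1}.
$$
Its diagonal entries equal $-ia$ with $a>0$, and its off-diagonal entries are conjugate. For large $\eta$, additivity of matrix-valued $R$-transforms [23] gives
$$
G=(\mathrm{id}\otimes\varphi)\big(i\eta-\mathcal R(G)-\mathcal H(d)\big)^{-1}, \tag{16}
$$
where $\mathcal R$ is the $R$-transform of $\mathcal H(\tilde t)$.

For small $\kappa$, the series for $\mathcal R$ converges on $\|G\|\le3$, and its terms of degree at least two sum to $O(\sqrt\kappa)$. Their diagonal entries vanish when $a=0$. With $\Sigma=\operatorname{diag}(1,-1)$, the symmetry $G^*=-\Sigma G\Sigma$ passes to $\mathcal R(G)$, so $\operatorname{Im}\mathcal R(G)$ is diagonal. For $\|G\|\le2$, its entries are therefore $-a(1+O(\sqrt\kappa))$.

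Now decrease $\eta$. As long as $\|G\|<2$, we have $\operatorname{Im}(i\eta-\mathcal R(G))\succeq(a/2)I$, and (16) persists by analyticity. Taking imaginary parts in (16) and using the Schwarz inequality gives $a\ge(a/2)\|G\|^2$. By continuity, $\|G\|\le\sqrt2$ for all $\eta>0$.

The law of $|\tilde x-z|$ thus gives mass $O(\eta)$ to $[0,\eta]$, uniformly in small $\kappa$. So the logarithmic potentials converge, and the Brown measure of $\tilde x$ tends to that of $x_0+(1-g)\xi$. The Brown measure of a bounded self-adjoint element plus a free circular element is absolutely continuous [27].

After rescaling, the part of the unit disc with $|\arg z|\le\omega_\kappa$ lies in a strip of width $o(1)$ around the real axis. Its mass therefore tends to zero. ∎

### B. Proof of Corollary 1

Put $s=\sqrt c$.

*Monotonicity.* For $0<\ell<\ell'\le s$, both $r_\ell$ and $r_{\ell'}$ are probability densities with respect to $\mu_{\rm MP}$. The ratio $r_{\ell'}/r_\ell$ is strictly increasing because $\bar\lambda(\ell')<\bar\lambda(\ell)$. Hence $\rho_\alpha(\ell')>\rho_\alpha(\ell)$. For $\ell\ge s$ and $\lambda<E_+$,
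$$
\partial_\ell\big(c/r_\ell(\lambda)\big)=1-\frac{\lambda}{(1+\ell)^2}>0,
$$
so (2) gives the same conclusion. Since $\rho_\alpha$ is continuous and $\rho_\alpha(0+)=\alpha<\sqrt\alpha$, it remains to prove that $\rho_\alpha(s)^2>\alpha$.

*The critical SNR.* Write $x_\alpha=1+c+2s\cos\phi$ with $\phi\in(0,\pi)$. In this variable,
$$
\frac{d\alpha}{d\phi}=\frac{2\sin^2\phi}{\pi x_\alpha},\qquad r_s(x_\alpha)=\frac{1+s}{2(1-\cos\phi)} .
$$
With $\rho=\rho_\alpha(s)$ and $q=|1-s|/(1+s)$, this gives
$$
(1+s)\rho=\frac2\pi\int_0^\phi\frac{d\psi}{1+q^2\tan^2(\psi/2)} .
$$
At $\phi=\pi$ we get $\rho=\min(1,1/s)$. Thus $\rho^2-\alpha$ vanishes at both $\phi=0$ and $\phi=\pi$. Its derivative in $\alpha$ is $2\rho\,r_s(x_\alpha)-1$, which has the sign of
$$
k(\phi)=(1+s)\rho-1+\cos\phi .
$$
On $[0,\pi/2]$, the function $k$ is strictly concave, with $k(0)=0$ and $k'(0)>0$. On $(\pi/2,\pi)$, we have $k\le2\phi/\pi-1+\cos\phi<0$. So $k$ is first positive and then negative. Hence $\rho^2-\alpha$ rises from zero and falls back to zero, and is positive in between.

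*The remaining claims.* By (15), $\Phi$ is asymptotically unitary. The eigenvalues of $\bar\Phi$ thus have moduli in $[\rho_\alpha(\ell_K)-o(1),\rho_\alpha(\ell_1)+o(1)]$. Items 1 and 2 follow from Theorem 3 and Remark 1. Finally, for $c<1$,
$$
\frac{1-\rho_\alpha(\ell)}{1-\sqrt\alpha}\to2r_\ell(E_-)=\frac{2c(1+\ell)}{(\ell+s)^2}\qquad(\alpha\uparrow1).
$$
The right side crosses $1$ at exactly one positive $\ell$, and solving for it gives (12). ∎

### C. Proofs of Theorem 4 and Corollary 2

Demodulating the sensors multiplies $\hat\Phi$ by $e^{-i\theta}$, so we may take $\theta=0$. Then $a=a(0)$ satisfies $Sa=S^*a=a$. Put $\hat\rho=a^*\Pi a$, so that $\hat\rho\to\rho$, and write
$$
u=\frac{\Pi a}{\|\Pi a\|}=\sqrt{\hat\rho}\,a+\sqrt{1-\hat\rho}\,w .
$$
Let $U'$ be a uniformly chosen orthonormal basis of $\operatorname{ran}\Pi'$. By invariance, $(w,U')$ is a Haar $m$-frame in $a^\perp$, independent of $\hat\rho$. By Theorem 3, the outlier $\hat z$ tends to $\rho$. We work on a small disc around $\rho$.

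*Step 1: a scalar equation.* Put $M=S-z$ and
$$
R=U'(U'^*MU')^{-1}U'^*=-\sum_{k\ge0}z^{-k-1}(\Pi'S)^k\Pi' .
$$
By (14), $R$ is bounded w.h.p. Evaluating each term at $W=0$, as in Section IV-C, gives $e^*MRe\to\alpha$ uniformly in $z$. The eigenvalue equation is $\det\hat U^*(I-ee^*)M\hat U=0$. Eliminating $U'$ turns it into
$$
u^*(M-MRM)u=\frac{u^*(I-MR)e\;\cdot\;e^*M(I-RM)u}{1-e^*MRe}. \tag{17}
$$
Both factors in the numerator are $O(N^{-1/2})$. For the component along $a$, this follows from $Ra=R^*a=0$ and $e^*a=N^{-1/2}$. For the component along $w$, it follows because, given $U'$, the vector $w$ is uniform in dimension $N-m$. Cauchy's formula makes these bounds uniform on a smaller disc. Thus (17) reads
$$
\hat z=\hat\rho+(1-\hat\rho)\chi(\hat z)+O(1/N), \tag{18}
$$
where
$$
\chi(z)=w^*Sw+w^*SU'(z-U'^*SU')^{-1}U'^*Sw .
$$

*Step 2: the Gaussian limit.* Complete $(w,U')$ to a Haar basis of $a^\perp$. In this basis $S$ is a unitarily invariant matrix with eigenvalues $e^{2\pi ij/N}$, $1\le j<N$. By Fact 3 it can be coupled with a Haar unitary $W$ up to $O(\log N/N)$. With $E=\{2,\dots,m\}$, and up to the same error,
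$$
\chi(z)=W_{11}+b(z)W_{E1},\qquad b(z)=W_{1E}(z-W_{EE})^{-1}.
$$
Condition on the columns indexed by $E$. The first column is then uniform in their orthogonal complement, of dimension $N-m$. The value $\chi(z)$ is the row $(1,b,0)$ applied to that column. The product of this row with the columns in $E$ is $zb$. Its component in the complement therefore has squared norm
$$
1+(1-|z|^2)\|b\|^2. \tag{19}
$$

Rotation invariance of the $N-m$ rows outside $E$ gives
$$
\|b\|^2=\frac{\operatorname{tr}\big[G^*(I-W_{EE}^*W_{EE})G\big]}{N-m}+o(1),\qquad G=(z-W_{EE})^{-1}.
$$
By freeness, $N^{-1}\operatorname{tr}\big[(W_{EE}^j)^*W_{EE}^k\big]\to\delta_{jk}\alpha^{k+1}$. Expanding $G$, which Fact 2 permits, yields $\|b\|^2\to\alpha/(|z|^2-\alpha)$.

So (19) tends to $(1-\alpha)|z|^2/(|z|^2-\alpha)$, and
$$
\sqrt N\chi(\rho)\Rightarrow\mathcal{CN}\Big(0,\frac{\rho^2}{\rho^2-\alpha}\Big).
$$
The conditional second moments of $\sqrt N\chi$ are bounded on the disc. Cauchy's formula then gives $\sqrt N(\chi(\hat z)-\chi(\rho))\to0$. Since $\hat\rho$ is real, (18) gives
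$$
\sqrt N\arg\hat z=\frac{1-\rho}{\rho}\sqrt N\operatorname{Im}\chi(\rho)+o(1).
$$
This proves Theorem 4 for $\alpha>0$. For $m=1$, the same computation applies with $U'$ empty, $R=0$ and $\rho=g$. ∎

We turn to Corollary 2. As $\alpha\downarrow0$, $\rho=g+r_\ell(E_+)\alpha+o(\alpha)$. The derivative of $v_\alpha$ at zero thus has the sign of $1-g-2g\,r_\ell(E_+)$. This is negative because
$$
\frac{g\,r_\ell(E_+)}{1-g}=\frac{\ell+\sqrt c}{\ell-\sqrt c}>1 .
$$

Next put $t=(1-\rho)/(1-g)$. Since $r_\ell$ is strictly increasing with integral $1-g$, we have $t<1-\alpha$. If $g\ge1/2$, then
$$
\rho^2-g^2t^2=(1-t)(1-t+2gt)\ge1-t>\alpha,
$$
which is equivalent to $v_\alpha<v_0$.

Finally, let $c<1$. Then $r:=r_\ell(E_-)<(1+\sqrt c)/4<1/2$, and $v_\alpha\sim(1-\alpha)r^2/(2-4r)$ as $\alpha\uparrow1$. ∎

### D. Proof of Theorem 5

Put $E=\hat C/\hat\sigma^2-I-ULU^*$. Since $\hat\sigma^2\to\sigma^2$, we have $E=(\hat C-C)/\sigma^2+o(1)$, which is bounded w.h.p. The estimates below are uniform over $|z|\ge1+d\varepsilon$. Let $G=(z-S)^{-1}$, so that $\varepsilon\|G\|\le1/d$.

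*Step 1: the noise is negligible.* Let $Q_z$ be the spectral projection of $S$ for its eigenvalues within $\sqrt\varepsilon$ of $z$. There are $O(N^2)$ such projections, each of rank $O(\sqrt\varepsilon N)$. Gaussian covariance concentration [28] and a union bound give
$$
\sup_z\|Q_z(\hat C-C)Q_z\|\lesssim\sqrt{(\sqrt\varepsilon N+\log N)/T}\to0\quad\text{w.h.p.}
$$
Also $\varepsilon G=\varepsilon GQ_z+O(\sqrt\varepsilon)$, and $S,G,Q_z$ commute. Hence $\varepsilon^2GESG\to0$.

The matrix $X=\varepsilon GES$ is thus bounded, with $X^2\to0$. So $I-X$ has a bounded inverse. For $B_0=(I+\varepsilon E)S$, it follows that
$$
\varepsilon(z-B_0)^{-1}-\varepsilon G=(I-X)^{-1}\varepsilon^2GESG\to0 .
$$
Let $S'=\Psi\oplus S_0$ be as in (15). Since $\|S-S'\|=o(\varepsilon)$,
$$
\varepsilon(z-B_0)^{-1}-\varepsilon(z-S')^{-1}\to0. \tag{20}
$$

*Step 2: adding the signal.* Put
$$
\bar B=(I+\varepsilon ULU^*)S'=(I+\varepsilon L)\Psi\oplus S_0 .
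$$
The eigenvalues of the first block have modulus at least $1+\varepsilon\ell_K$. Surround them by discs of radius $\varepsilon(\ell_K-d)/2$. A triangular Schur form $\Theta$ of this block satisfies $\Theta^*\Theta=I+O(\varepsilon)$, so its off-diagonal entries are $O(\varepsilon)$. Therefore $\varepsilon(z-\bar B)^{-1}$ is bounded outside the discs.

We have
$$
z-B=(z-B_0)\big(I-\varepsilon(z-B_0)^{-1}ULU^*S\big).
$$
By (20), the second factor is within $o(1)$ of $I-\varepsilon(z-S')^{-1}ULU^*S'$. The inverse of this matrix is $I+\varepsilon(z-\bar B)^{-1}ULU^*S'$, which is bounded outside the discs. There, $z-B$ is invertible and
$$
\varepsilon(z-B)^{-1}-\varepsilon(z-\bar B)^{-1}\to0 .
$$

The boundary of the union of the discs has length $O(\varepsilon)$. Integrating along it shows that the Riesz projection of $B$ is $UU^*+o(1)$. This proves the eigenvalue count and $\|\tilde U\tilde U^*-UU^*\|\to0$.

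We may therefore choose the basis so that $\tilde U=U+o(1)$. The ESPRIT matrix built from $\tilde U$ is then within $o(1)$ of the bounded $K\times K$ population matrix, whose eigenvalues are $e^{i\Delta\theta_k}$. Continuity of the eigenvalues and of the argument gives the remaining claims. ∎
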